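# On Asymptotically Optimal Learned Bloom Filters in the Bit-Probe Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bloom filter (LBF) is usually optimized inside a fixed architecture, in which a query checks that several hashed bits all equal 1. We optimize over all data structures without false negatives, given a fixed oracle, a space budget and a budget on the bits read per query. We assume large sets, much larger universes and free fully random hashing.

With $b$ bits per member and $k$ probes, the optimal false positive rate of one score region is $2^{-b\,h(\min\{k/b,1/2\})}$ up to a factor $\tilde O(\sqrt k)$, where $h$ is the binary entropy. We also determine the optimal space up to a factor tending to 1 as $k$ grows, uniformly in the error rate. Our lower bound adds up exactly over regions with different probe budgets. Sharing memory among regions therefore saves only a vanishing fraction of space as these budgets grow. For non-adaptive probes, we prove that separate standard Bloom filters are asymptotically space-optimal when $k=o(\sqrt{\log(1/f)})$, where $f$ is the largest regional error rate. For fixed $k$ and growing $b$, the oracle's gain in this case is exactly the Rényi divergence of order $k/(k+1)$.

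## 1. Introduction

The Bloom filter (BF) was introduced as a trade-off among memory, error and the number of bits a query reads (Bloom, 1970). A learned Bloom filter (Kraska et al., 2018; Mitzenmacher, 2018) adds an oracle that scores each item, so that resources can be spent unevenly over the universe.

Anonymous (n.d.) asks for the best design of such a filter. That work lets each score region choose its number of hash functions. With $b$ bits per member, its relaxed problem has optimal false positive rate (FPR) $2^{-b\ln 2-D_{p\|q}}$, where $D_{p\|q}$ is the KL divergence between the member and nonmember score distributions. It also finds that one backup filter and several backup filters give the same optimum.

Both conclusions concern arrays queried by Bloom's rule. They leave three questions open. How low can the FPR go if the same number of probes may be used in any way? Can regions gain by sharing memory through a more intricate encoding? Is Bloom's rule ever the best choice?

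We answer these questions asymptotically in the bit-probe model of Section 3.1. The answers involve the function

$$
\varphi_k(b)\triangleq\sup_{0<z\le1}\frac{z^k}{(1+z)^b}=
\begin{cases}2^{-b\,h(k/b)},& b>2k,\\ 2^{-b},& b\le 2k.\end{cases}\tag{1}
$$

- **A lower bound for all filters.** For any filter, one can assign $b_j$ bits per member to each region $j$, within the total budget, so that the region errs with probability at least $\varphi_{k_j}(b_j)$. Here $k_j$ is its expected number of probes on members (Theorem 3.3).
- **A matching construction.** With $k$ adaptive probes, the rate $\varphi_k(b)$ is attainable within a factor $\tilde O(\sqrt k)$ in error, or $1+\tilde O(k^{-1/4})$ in space for large $k$ (Theorem 3.1). A variant supports insertions with $O(\log k)$ more probes (Theorem 3.2).
- **Optimality of Bloom's rule.** If probes are non-adaptive and $k=o(\sqrt{\log(1/f)})$, where $f$ bounds the error rate of every region, separate standard BFs use asymptotically minimal space (Theorem 4.1).

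To our knowledge, these tight trade-offs are new even without an oracle. For example, as $\varepsilon\to0$, a filter with FPR $\varepsilon$ and $(1+o(1))\log(1/\varepsilon)$ bits per member needs $(\frac12-o(1))\log(1/\varepsilon)$ probes, and asymptotically that many suffice.

Section 2 reviews earlier work. Sections 3 and 4 treat adaptive and non-adaptive probes. Section 5 evaluates the formulas, and Section 6 concludes. All proofs are in the appendices. Throughout, $\log$ has base 2.

## 2. Technical Preliminaries and Related Work

### 2.1. Standard Bloom Filter

A BF stores $n$ members in $m=bn$ bits by setting $k$ hashed positions per member to 1. It accepts an item when all $k$ of its positions hold 1. Its FPR tends to $(1-e^{-k/b})^k$ and never exceeds $(k/b)^k$. The choice $k=b\ln2$ gives $2^{-b\ln2}$.

With unlimited probes, the best rate is essentially $2^{-b}$ (Carter et al., 1978). Static filters approach it (Dietzfelbinger & Pagh, 2008; Porat, 2009).

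### 2.2. Learned Bloom Filter

An LBF groups items into regions by score. Partitioned LBF gives each region its own backup filter (Vaidya et al., 2021; Sato & Matsui, 2023). Ada-BF varies the number of hash functions within one array (Dai & Shrivastava, 2020), as the earlier weighted BF does (Bruck et al., 2006).

*Table 1. Major notations.*

| Symbol | Meaning |
|---|---|
| $n,\ m,\ b=m/n$ | members, memory bits, bits per member |
| $U_1,\dots,U_r$ | score regions |
| $p_j,\ q_j$ | shares of members and of queries in region $j$ |
| $k_j,\ \varepsilon_j$ | probes and error rate in region $j$ |
| $\Phi$ | overall FPR |
| $D_{p\Vert q}$ | KL divergence $\sum_jp_j\log(p_j/q_j)$ |
| $D_\alpha$ | Rényi divergence $\frac1{\alpha-1}\log\sum_jp_j^\alpha q_j^{1-\alpha}$ |

### 2.3. Prior Arts in Lower Bounds

Bercea et al. (2024) prove a space lower bound for all filters with known member and query distributions. It has an additive $O(n)$ loss and does not depend on the number of probes.

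Bit probes have been studied extensively for exact membership (Pagh, 2001; Buhrman et al., 2002; Garg & Radhakrishnan, 2015). The result closest to our lower bound is by Radhakrishnan et al. (2002). They represent queries as polynomials and show that exact membership over a universe of size $u$ requires
$$\sum_{i\le n}\binom ui\le\sum_{i\le nk}\binom mi.$$
We build on their method, and the one-region case of Theorem 3.3 is a filter analogue of this inequality. A single dimension count, however, sees only the total number of probes. Showing that regions with different budgets must each pay in full takes a further argument.

## 3. Optimal Learned Bloom Filter Design: the Case of Adaptive Probes

### 3.1. System Model and Problem Formulation

A fixed oracle partitions a finite universe into regions $U_1,\dots,U_r$. One may take a region for each score value, which covers every choice of thresholds. The oracle's own size and evaluation are not charged. A member set $\mathcal S$ is *admissible* if it has at most $n_j=p_jn$ items in each $U_j$. A query falls in $U_j$ with probability $q_j$ and is uniform there. All $p_j,q_j$ are positive.

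A *filter* has three components:

- a free random seed, which may contain fully random hash functions;
- an encoder, which maps the seed and an admissible $\mathcal S$ to a state $y\in\{0,1\}^m$;
- for each seed and item, a decision tree that probes bits of $y$ and then accepts or rejects.

Members must always be accepted. Computation is free.

For lower bounds, $\mathcal S$ consists of $n_j$ independent uniform draws from each $U_j$. Let $k_j$ be the expected number of probes on a draw from $U_j$. Let $\varepsilon_j$ be the probability that an independent uniform item of $U_j$ is accepted, and put
$$\Phi=\sum_jq_j\varepsilon_j.$$
The rate $\varepsilon_j$ differs from the FPR on nonmembers by at most $n_j/|U_j|$. Our constructions bound the FPR for every admissible set and every nonmember, and bound the query probes in the worst case.

*In the limit* means $n\to\infty$ and $n_j/|U_j|\to0$, with $p$, $q$, $b$ and the probe budgets fixed. Our problem is to minimize $\Phi$ over all filters with given space and probe budgets.

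### 3.2. Solving the Inner Problem: One Region

We first construct a filter for a single region.

**Theorem 3.1.** *There are a nondecreasing function $K(k)=O(\sqrt k\,\log^{O(1)}(2k))$ and a constant $k_0$ with the following properties. Let $k\ge1$ be an integer, let $b\ge0$, and let $n$ be sufficiently large in terms of $k$ and $b$.*

*(a) Some filter with $k$ probes and at most $bn$ bits has FPR at most $K(k)\varphi_k(b)$.*

*(b) If $k\ge k_0$, some filter with $k$ probes and $(1+O(k^{-1/4}\log k))\,bn$ bits has FPR at most $\varphi_k(b)$.*

*All implied constants are absolute.*

We start from the classical idea of storing fingerprints under a perfect hash function (see Broder & Mitzenmacher, 2004). Each member receives a private slot of about $b$ bits. Its fingerprint is a random pattern with about $k$ ones. Patterns of equal weight are equal as soon as one contains the other, so a query reads only the positions of its own ones. The resulting error is about $1/\binom bk$.

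The difficulty is locating the slot. When $b\gg k$, each probe spent on addressing costs a factor of order $b/k$ in error. We avoid this loss by making the addressing probes reject nonmembers too.

**Guarded bits.** Suppose a bit $s$ must be read by $t$ members. We store it in three arrays $A,C_0,C_1$ of length $B$. Each item $x$ has independent random marks $a(x),c(x)\in[B]$.

- $A$ equals $s$ at the members' $a$-marks and $1-s$ elsewhere.
- $C_s$ equals 1 exactly at the members' $c$-marks.
- $C_{1-s}$ is all zero.

A query reads $v=A[a(x)]$ and rejects unless $C_v[c(x)]=1$. The $t$ members pass, and every item that passes has learned $v=s$. A nonmember passes with probability at most $(t/B)^2$. The access pattern is the usual adaptive two-probe pattern (Garg & Radhakrishnan, 2015). Here it delivers a bit while both probes also filter.

The filter of Theorem 3.1 is static. A few more probes allow insertions.

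**Theorem 3.2.** *Let $k\ge2$ be an integer, $b\ge2k$, and $n$ sufficiently large. Some filter supports any fixed sequence of up to $n$ distinct insertions in $(1+O(k^{-1/2}\log k))\,bn$ bits with FPR at most $\varphi_k(b)$. A query makes $k+O(\log k)$ probes. An insertion reads or writes $k+O(\log k+b/\sqrt k)$ bits in expectation.*

### 3.3. Solving the Outer Problem: Sharing Memory

A region with few probes uses a large array of low entropy. It is natural to hope that another region could use the spare capacity of that array. The next theorem shows that each region must nevertheless pay its own lower bound.

**Theorem 3.3.** *Every filter satisfies, for all $z_1,\dots,z_r\in(0,1]$,*
$$
m\ \ge\ \sum_{j=1}^r n_j\,\frac{\ln(1/\varepsilon_j)+k_j\ln z_j}{\ln(1+z_j)}.\tag{2}
$$
*Consequently, there are $b_j\ge0$ with $\sum_jp_jb_j\le b$ and $\varepsilon_j\ge\varphi_{k_j}(b_j)$ for all $j$.*

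*The same holds if each query is a real polynomial that is nonzero exactly on the accepting states, with its degree counted as its number of probes.*

The inequality has no error term. Its proof assigns to each set of memory states a dimension that depends on $z$. At $z=1$ this dimension is the logarithm of the set's size. It can only increase as $z$ decreases, and it never exceeds $m$. We use this monotonicity to charge each region at its own value of $z$ and add the charges.

### 3.4. Solving the Overall Optimization Problem

The search over all filters now reduces to the convex program
$$
\mathbf P:\qquad \Phi_0\triangleq\min\Big\{\sum_jq_j\varphi_{k_j}(b_j)\ :\ \sum_jp_jb_j\le b,\ \ b_j\ge0\Big\}.
$$

**Theorem 3.4.** *Fix integer probe budgets $k_j\ge1$. Every filter with $bn$ bits that meets these budgets has $\Phi\ge\Phi_0$. In the limit, separate filters for the regions achieve:*

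*(a) $\Phi\le K(k_{\max})\Phi_0$ with $bn$ bits;*

*(b) $\Phi\le\Phi_0$ with $(1+O(k_{\min}^{-1/4}\log k_{\min}))\,bn$ bits, provided $k_{\min}\ge k_0$.*

The oracle's value depends on how probes are budgeted.

**Corollary 3.5.**

*(a) Average budget. Let $\bar k,b>0$ and $F=\varphi_{\bar k}(b)\,2^{-D_{p\|q}}$. Every filter with $bn$ bits and $\sum_jp_jk_j\le\bar k$ has $\Phi\ge F$. If $Fp_j\le q_j$ for all $j$, then $\Phi\le O(\bar k+1)\,F$ is achievable in the limit with $bn$ bits and $\sum_jp_jk_j\le\bar k+1$.*

*(b) Uniform budget. Fix $p,q$ and let all $k_j=k$. As $b\to\infty$,*
$$\Phi_0=(1+o(1))\Big(\frac{k}{eb}\Big)^k2^{-D_{k/(k+1)}}.$$

The design of Anonymous (n.d.) spends $\bar k=b\ln2\approx0.693b$ probes. Under the condition in part (a), its FPR is reached up to a factor $O(b+1)$ with about $0.186b$ probes, since $h(0.186)\approx\ln2$. With about $b/2$ probes, the exponent $b\ln2$ improves to $b$.

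## 4. Optimal Learned Bloom Filter Design: the Case of Non-adaptive Probes

A filter is *non-adaptive* if the probed positions depend only on the item and the seed. Its reads can be issued in parallel, as in a BF. The encoder and the acceptance rules remain arbitrary.

**Theorem 4.1.** *Fix an integer $k\ge1$ and rates $0<f_j\le f<1$. Suppose non-adaptive filters with $k$ probes and $bn$ bits achieve $\varepsilon_j\le f_j$ for all $j$ in the limit. Then*
$$
\Big(1+\frac{2k^2}{\ln(1/f)}\Big)\,b\ \ge\ \sum_jp_j\,k\,\big(f_j^{-1/k}-1\big).
$$

Separate BFs with $k$ hash functions achieve these rates with $\sum_jp_jkf_j^{-1/k}$ bits per member. When $k^2\le\ln(1/f)$, they are therefore space-optimal within a factor $1+O(k^2/\ln(1/f))$, even among static filters.

The proof rests on a cancellation. A rule that accepts two or more patterns of $k$ bits is the support of a polynomial of degree at most $k-1$. By Theorem 3.3, such a rule is charged as if it had wasted a probe. Almost all items must therefore accept a single pattern, and a correlation inequality handles those items.

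**Corollary 4.2.** *Fix $k,p,q$. As $b\to\infty$, the least FPR achievable in the limit by non-adaptive filters with $k$ probes is*
$$(1+o(1))\Big(\frac kb\Big)^k2^{-D_{k/(k+1)}}.$$
*It is attained by separate BFs whose bits per member are proportional to $(q_j/p_j)^{1/(k+1)}$.*

Comparison with Theorem 3.4 and Corollary 3.5(b) gives the value of adaptivity. As the FPR tends to zero, and then $k$ grows, adaptivity saves a factor tending to $e$ in space.

A probe budget also changes the comparison between one backup BF and several.

**Proposition 4.3.** *Fix $k$. For every sufficiently small $F>0$, there is a two-region instance in which separate BFs with at most $k$ hash functions reach FPR $F$ in $(2k+4)n$ bits. On this instance, one uniformly hashed Bloom array with at most $k$ hash functions per region needs $\Omega(F^{-1/k})$ bits per member in the limit.*

## 5. Numerical Comparison

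Table 2 evaluates the space bounds for one region as $\ell=\log(1/\varepsilon)\to\infty$ with $k/\ell$ fixed. These are limits of the formulas, not measurements. The constants in our construction are large, and we make no claim about its performance for small $k$.

*Table 2. Bits per member, in units of $\ell$.*

| Probes $k$ | Standard BF | Optimum over all filters | Ratio |
|---|---|---|---|
| $\ell$ | 1.44 | 1.00 | 1.44 |
| $\ell/2$ | 1.74 | 1.00 | 1.74 |
| $\ell/4$ | 3.87 | 1.60 | 2.42 |
| $\ell/8$ | 31.9 | 11.8 | 2.70 |

## 6. Conclusion

For a fixed oracle and growing probe budgets, one convex program gives the asymptotically optimal LBF space over all data structures. With few non-adaptive probes and small error, separate standard BFs are already asymptotically optimal.

Three problems remain open here: the exact adaptive constant for small $k$, the non-adaptive optimum beyond the range of Theorem 4.1, and the corresponding results for probes that read whole words.

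## Impact Statement

This work is theoretical and involves no data or deployed system.

## References

Aldridge, M. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Transactions on Information Theory*, 2019.

Anonymous. On optimal learned Bloom filter design. Manuscript submitted to ICML, n.d.

Bercea, I. O., Houen, J. B. T., and Pagh, R. Daisy Bloom filters. In *Proc. SWAT*, 2024. arXiv:2205.14894.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.

Broder, A. and Mitzenmacher, M. Network applications of Bloom filters: A survey. *Internet Mathematics*, 2004.

Bruck, J., Gao, J., and Jiang, A. Weighted Bloom filter. In *Proc. ISIT*, 2006.

Buhrman, H., Miltersen, P. B., Radhakrishnan, J., and Venkatesh, S. Are bitvectors optimal? *SIAM Journal on Computing*, 2002.

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. Exact and approximate membership testers. In *Proc. STOC*, 1978.

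Chazelle, B., Kilian, J., Rubinfeld, R., and Tal, A. The Bloomier filter. In *Proc. SODA*, 2004.

Dai, Z. and Shrivastava, A. Adaptive learned Bloom filter (Ada-BF). In *Proc. NeurIPS*, 2020.

Dietzfelbinger, M. and Pagh, R. Succinct data structures for retrieval and approximate membership. In *Proc. ICALP*, 2008.

Fotakis, D., Pagh, R., Sanders, P., and Spirakis, P. Space efficient hash tables with worst case constant access time. *Theory of Computing Systems*, 2005.

Garg, M. and Radhakrishnan, J. Set membership with a few bit probes. In *Proc. SODA*, 2015.

Grimmett, G. *Percolation*. Springer, second edition, 1999.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 1960.

Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. In *Proc. SIGMOD*, 2018.

Mitzenmacher, M. A model for learned Bloom filters and optimizing by sandwiching. In *Proc. NeurIPS*, 2018.

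Pagh, R. On the cell probe complexity of membership and perfect hashing. In *Proc. STOC*, 2001.

Porat, E. An optimal Bloom filter replacement based on matrix solving. In *Proc. CSR*, 2009.

Radhakrishnan, J., Sen, P., and Venkatesh, S. The quantum complexity of set membership. *Algorithmica*, 2002. arXiv:quant-ph/0007021.

Sato, A. and Matsui, Y. Fast partitioned learned Bloom filter. In *Proc. NeurIPS*, 2023.

Vaidya, K., Knorr, E., Mitzenmacher, M., and Kraska, T. Partitioned learned Bloom filters. In *Proc. ICLR*, 2021.

## A. Proof of Theorem 3.1

For $k>0$, the maximizer in (1) is $z=k/(b-k)$ if $b\ge2k$, and $z=1$ otherwise. In particular,
$$\min\{1,k/b\}\le z\le 2k/b.\tag{3}$$
Evaluating (1) at $z=k/b$ instead gives
$$\varphi_k(b)\ge\big(k/(eb)\big)^k\qquad(b\ge k).\tag{4}$$
For positive integers $t,W$ and $w=\min\{t,\lfloor W/2\rfloor\}$, we have
$$\binom Ww^{-1}\le\sqrt{8t}\,\varphi_t(W).\tag{5}$$
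This follows from the standard estimates $\binom Wt\ge2^{Wh(t/W)}/\sqrt{8t}$ for $W\ge2t$, and $\binom W{\lfloor W/2\rfloor}\ge2^W/\sqrt{2W+2}$ for $W<2t$.

### A.1. Part (a)

First assume $b\ge2k$ and $k\ge k_0$. Put
$$L=\lceil\log(4\ln(ek))\rceil,\qquad B=\lceil b/k\rceil,\qquad W=\lceil b(1-17L/k)\rceil,$$
$$t=k-6L,\qquad w=\min\{t,\lfloor W/2\rfloor\}.$$
Choose $k_0$ large enough that $17L\le k/2$. Then $t\ge k/2$, $b/2\le W\le b$ and $B\le3b/(2k)$. All hash functions below are independent.

**Slots.** Allocate $\lceil(1+1/k)n\rceil$ slots of $W$ bits. Give each item $2^L$ random candidate slots and a random $w$-subset of $[W]$, its pattern.

Fotakis et al. (2005) prove the following for fixed $\eta\in(0,1)$ and $d\ge2(1+\eta)\ln(e/\eta)$. If $n$ items each have $d$ random choices among $(1+\eta)n$ slots, they can be assigned distinct slots with probability $1-o(1)$. We apply this with $\eta=1/k$ and write each member's pattern into its slot. Unused slots are zero.

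**Addresses.** Each member must recover the $L$-bit index of its chosen candidate. We use XOR retrieval (Chazelle et al., 2004). For each index bit, take three tables of $n$ bits and hash each item to one cell per table. Require the XOR of a member's three cells to equal its index bit.

These equations are linearly independent with probability $1-o(1)$. Indeed, $s$ rows sum to zero only if $s$ is even and their cells can be paired in each table. In one table this has probability at most
$$(s-1)!!\,n^{-s/2}\le\sqrt2\,\big(s/(en)\big)^{s/2}.$$
There are at most $(en/s)^s$ sets of $s$ rows. A dependency thus has probability at most $2^{3/2}\sum_{s=2}^n(s/(en))^{s/2}=o(1)$.

Store each of the $3Ln$ table bits as a guarded bit for the members hashed to it, using independent marks in different tables. If the matching or a linear system fails, fill the memory with ones. That state accepts every item.

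**Queries and space.** A query reads its $3L$ guarded bits and computes its slot. It then checks that its $w$ pattern positions hold ones. It makes at most $6L+w\le k$ probes and accepts every member. For $n\ge k$, the space per member is at most
$$(1+2/k)W+9LB\le b\Big(1+\frac{-17L+3+13.5L}{k}\Big)\le b.$$

**Error.** Fix a nonmember. Condition on the members' hash values and suppose construction succeeds. A table with cell loads $t_1,\dots,t_n$ is passed with probability at most $n^{-1}\sum_i(t_i/B)^2$, independently of the other tables. The pattern check is then passed with probability at most $\binom Ww^{-1}$.

Without conditioning, the loads in different tables are independent and satisfy $\mathbb E\,t_i^2\le2$. By (5), the FPR is at most
$$o(1)+(2/B^2)^{3L}\sqrt{8k}\,\varphi_t(W).$$
Let $z$ attain $\varphi_t(W)$. By (3), $k/(2b)\le z\le4k/b$. Since $b-W\le17Lb/k$,
$$\varphi_k(b)\ge\varphi_t(W)\,z^{6L}(1+z)^{-(b-W)}\ge\varphi_t(W)\Big(\frac k{2b}\Big)^{6L}e^{-68L}.$$
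As $B\ge b/k$, the powers of $b/k$ cancel. The FPR is at most
$$o(1)+\sqrt{8k}\,(2^9e^{68})^L\varphi_k(b).$$
Here $L=O(\log\log k)$, and the $o(1)$ term is below $\varphi_k(b)$ for large $n$.

**Remaining cases.** If $b\ge2k$ and $k<k_0$, a standard BF is within a constant factor of $\varphi_k(b)$ by (4). If $b<2k$, apply the preceding cases with $k'=\lfloor b/2\rfloor$, accepting everything when $k'=0$. This loses at most another factor 4, because
$$\varphi_{k'}(b)\le\varphi_{k'}(2k')=4^{-k'}\le4\varphi_k(b).$$

### A.2. Part (b)

Enlarge $k_0$ as needed. The case $b=0$ is trivial.

Suppose $b\ge k^{1/4}$, and set $\delta=k^{-1/4}\log K(k)\le1$. The maximizer $z$ for $\varphi_k((1+\delta)b)$ is at least $\min\{1,k/(2b)\}$. Using $1+z\ge2^z$,
$$\varphi_k((1+\delta)b)\le\varphi_k(b)(1+z)^{-\delta b}\le\varphi_k(b)\,2^{-\delta\min\{b,k/2\}}\le\varphi_k(b)/K(k).$$
Part (a) with space $(1+\delta)bn$ proves the claim.

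Now suppose $0<b<k^{1/4}$. Put $\gamma=5k^{-1/4}\le1/5$ and $\varepsilon_0=2^{-(1+\gamma)b}\ge e^{-k^{1/4}}$. Hash items to $\lceil(1+4\gamma)bn/k\rceil$ buckets of $k$ bits.

Each nonzero $k$-bit word names an independent random subset of the universe, which contains each item independently with probability $\varepsilon_0$. A bucket stores the first word whose subset contains all its members. If there is none, it stores zero, which accepts everything. A query reads its whole bucket.

The mean load is at most $\Lambda=k/((1+4\gamma)b)\ge k^{3/4}/2$. By the Chernoff bound, the load exceeds $(1+\gamma)\Lambda$ with probability at most $e^{-\gamma^2\Lambda/3}$. Otherwise each word works with probability at least
$$2^{-(1+\gamma)^2k/(1+4\gamma)}\ge2^{-(1-\gamma)k}.$$
With $\theta=\gamma/(1+\gamma)$ and $k$ large, a bucket therefore stores zero with probability at most
$$e^{-25k^{1/4}/6}+\exp(-2^{\gamma k-1})\le\theta\varepsilon_0.$$
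The FPR is at most
$$\varepsilon_0+\theta\varepsilon_0(1-\varepsilon_0)\le\varepsilon_0\big(1+\theta\ln(1/\varepsilon_0)\big)\le\varepsilon_0^{1-\theta}=2^{-b}=\varphi_k(b).$$
The space is at most $(1+5\gamma)bn$ for large $n$. ∎

## B. Proof of Theorem 3.2

Use $\lceil n/k\rceil$ buckets. Each has $k$ slots of $W=\lceil b\rceil$ bits, a counter of used slots, and $\lceil12k^{3/2}\rceil$ directory entries. An entry is empty, names a slot, or says "overflow", so it takes $O(\log k)$ bits.

An item's fingerprint consists of a uniform directory entry and a uniform $k$-subset of $[W]$. We also keep an overflow BF on fingerprints, with $k$ independent hash functions and $\lceil12bn/\sqrt k\rceil$ bits. The total space is as claimed.

To insert an item whose entry is empty and whose bucket has an unused slot, write its pattern into that slot and point the entry to it. In every other case, add its fingerprint to the overflow BF and mark the entry "overflow". If the entry previously named a slot, first read that slot and add its fingerprint to the overflow BF too.

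A query reads its entry and rejects if it is empty. Otherwise it makes $k$ probes to the slot or to the overflow BF. Members are always accepted. An insertion reads an old slot with probability at most $1/(12\sqrt k)$, which gives the probe bounds.

Let $Z$ be the number of members that share an entry with another member, plus $\sum(\text{load}-k)^+$ over the buckets. At most $Z$ fingerprints overflow. Each load has mean and variance at most $k$, so
$$\mathbb EZ\le n/(12\sqrt k)+\lceil n/k\rceil\sqrt k.$$
Rehashing one member changes $Z$ by $O(1)$. The bounded differences inequality gives $Z\le2n/\sqrt k$ with probability $1-o(1)$. The overflow BF then has density at most $k/(6b)$.

By (5), a nonmember shares a member's fingerprint with probability at most
$$\Big(12\sqrt k\binom Wk\Big)^{-1}\le\varphi_k(b)/4.$$
Otherwise only the overflow BF can accept it. By (4), this has probability at most $(k/(6b))^k+o(1)\le\varphi_k(b)/2+o(1)$. The total is at most $\varphi_k(b)$ for large $n$. ∎

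## C. Proof of Theorem 3.3

For a nonempty $V\subseteq\{0,1\}^M$ and $z\in(0,1]$, define
$$H_V(z)\triangleq\max_{\mathcal F}\sum_{g\in\mathcal F}z^{\deg g},\qquad \dim_zV\triangleq\frac{\ln H_V(z)}{\ln(1+z)}.$$
The maximum is over families of real polynomials whose restrictions to $V$ are linearly independent.

The first lemma combines the standard monomial basis from Gröbner theory with a known inequality for monotone events (Grimmett, 1999, Chapter 2). We prove both ingredients.

**Lemma C.1.** *We have $0\le\dim_zV\le M$, and $\dim_zV$ is nonincreasing in $z$.*

*Proof.* Scan the multilinear monomials $y^\sigma=\prod_{i\in\sigma}y_i$ in graded lexicographic order. Keep a monomial if its restriction to $V$ is not spanned by earlier ones. Let $\Delta$ be the family of kept sets $\sigma$.

For every $d$, the kept monomials of degree at most $d$ form a basis for the restrictions of polynomials of degree at most $d$. No independent family has more elements of degree at most $d$. Since $z\le1$,
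$$H_V(z)=P_\Delta(z)\triangleq\sum_{\sigma\in\Delta}z^{|\sigma|}.$$
Thus $1\le H_V(z)\le(1+z)^M$.

The family $\Delta$ is closed under taking subsets. To see this, suppose $y^\sigma$ is a combination of earlier monomials on $V$, and let $\sigma\subseteq\sigma'$. Multiply the relation by $y^{\sigma'\setminus\sigma}$ and replace each $y_i^2$ by $y_i$. This expresses $y^{\sigma'}$ through earlier monomials.

Now let $1+z'=(1+z)^\gamma$ with $\gamma\ge1$. We show by induction on $M$ that $P_\Delta(z')\le P_\Delta(z)^\gamma$ for every subset-closed family, possibly empty. The case $M=0$ is immediate.

Let $\Delta_0$ consist of the sets avoiding $M$. Let $\Delta_1$ consist of the sets containing $M$, with $M$ removed. Both are subset-closed, and $\Delta_1\subseteq\Delta_0$. Hence $u=P_{\Delta_0}(z)\ge v=P_{\Delta_1}(z)$. Induction and the convexity of $x^\gamma$ give
$$P_\Delta(z')\le u^\gamma+z'v^\gamma=u^\gamma+(v+zv)^\gamma-v^\gamma\le(u+zv)^\gamma=P_\Delta(z)^\gamma.$$
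Taking logarithms proves the monotonicity. ∎

**Lemma C.2.** *Let $0<z_1\le\dots\le z_r\le1$ and $0<\delta\le1$. Let $X_1,\dots,X_r$ be independent random variables with finite ranges. For each value $x$ of $X_j$, let $g_{j,x}$ be a polynomial of degree at most $T_j$. Suppose $V\subseteq\{0,1\}^M$ satisfies:*

1. *For every $y\in V$ and every $j$, $\Pr[g_{j,X_j}(y)\ne0]\le e^{-R_j}$.*
2. *With probability at least $\delta$, some $y\in V$ has $g_{j,X_j}(y)\ne0$ for all $j$.*

*Then, for a constant $c$ depending only on $\delta,z_1,\dots,z_r$,*
$$\dim_{z_1}V\ge\sum_{j=1}^r\frac{R_j+T_j\ln z_j}{\ln(1+z_j)}-c.$$

*Proof.* We use induction on $r$. Whenever a state as in condition 2 exists, choose one as a function of $X_1,\dots,X_r$ and call it $Y$. Write $\pi(V')=\Pr[Y\text{ is defined and lies in }V']$.

Start with $V'=V$ and repeat the following step while $\pi(V')\ge\delta/2$. Call a value $x$ *good* if $\Pr[Y\in V'\mid X_1=x]\ge\delta/4$. The good values have total probability at least $\delta/4$. Put
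$$V'_x=\{y\in V':g_{1,x}(y)\ne0\}.$$
Condition 1 gives $\mathbb E\,\pi(V'_{X_1})\le e^{-R_1}$. So some good $x$ has $\pi(V'_x)\le4e^{-R_1}/\delta$. Record $x$ and the nonempty set $V'_x$, and delete this set from $V'$.

The process records pairs $(x_1,V_1),\dots,(x_s,V_s)$. It removes mass at least $\delta/2$, so $s\ge\delta^2e^{R_1}/8$.

Since $x_i$ was good and the variables are independent, $V_i$ satisfies both conditions for $X_2,\dots,X_r$, with $\delta/4$ in place of $\delta$. Lemma C.1 and induction give
$$\dim_{z_1}V_i\ge\dim_{z_2}V_i\ge E\triangleq\sum_{j\ge2}\frac{R_j+T_j\ln z_j}{\ln(1+z_j)}-c'.$$
For $r=1$, we use $\dim_{z_1}V_i\ge E\triangleq0$ instead.

Let $\mathcal F_i$ attain $H_{V_i}(z_1)$. The polynomial $g_{1,x_i}$ is nonzero throughout $V_i$ and vanishes on every later set. It follows that the products $g_{1,x_i}\,g$, for $i\le s$ and $g\in\mathcal F_i$, are independent on $V$. Indeed, restricting a vanishing combination to $V_s,V_{s-1},\dots,V_1$ in turn forces each group of coefficients to be zero. Therefore
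$$H_V(z_1)\ge\sum_{i=1}^sz_1^{T_1}H_{V_i}(z_1)\ge\frac{\delta^2}8\,e^{R_1}z_1^{T_1}(1+z_1)^E.$$
Taking logarithms completes the induction. ∎

We now prove the theorem. Relabel the regions so that $z_1\le\dots\le z_r$, and fix $\eta>0$. Take $N$ copies of the filter, with independent seeds and independent members. Their joint memory has $M=Nm$ bits. Let $X_j$ list the $Nn_j$ members drawn from region $j$.

For a joint state $y$, let $\mu_{j,a}(y)$ be the fraction of $U_j$ accepted by copy $a$. By the law of large numbers, the following hold for all $j$ with probability tending to 1 as $N\to\infty$:

- the stored state satisfies $N^{-1}\sum_a\mu_{j,a}(y)\le\varepsilon_j+\eta$;
- querying all entries of $X_j$ takes at most $T_j=Nn_j(k_j+\eta)$ probes in total.

For large $N$, fix seeds for which this event has probability at least $1/2$. Let $V$ be the set of states stored on this event.

For a list $x$, let $g_{j,x}(y)$ indicate that all its queries accept within $T_j$ probes in total. A decision tree of depth at most $T_j$ computes this indicator, so it is a polynomial of degree at most $T_j$. In the polynomial version of the theorem, let $g_{j,x}$ be the product of the query polynomials if their degrees sum to at most $T_j$, and zero otherwise.

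For $y\in V$, the AM–GM inequality gives
$$\Pr[g_{j,X_j}(y)\ne0]\le\prod_{a=1}^N\mu_{j,a}(y)^{n_j}\le(\varepsilon_j+\eta)^{Nn_j}.$$
Apply Lemma C.2 with $\delta=1/2$ and $R_j=-Nn_j\ln(\varepsilon_j+\eta)$, and use $\dim_{z_1}V\le Nm$. Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. This proves (2).

Finally, set
$$b_j=\sup_{0<z\le1}\frac{\ln(1/\varepsilon_j)+k_j\ln z}{\ln(1+z)}\ge0.$$
Inequality (2) gives $\sum_jn_jb_j\le m$, and (1) gives $\varepsilon_j\ge\varphi_{k_j}(b_j)$. ∎

## D. Proofs of Theorem 3.4 and Corollary 3.5

**Theorem 3.4.** The lower bound follows from Theorem 3.3, since $\varphi_k(b)$ is nonincreasing in $k$. For the upper bounds, apply Theorem 3.1 in each region at a minimizer of $\mathbf P$. ∎

**Corollary 3.5(a).** Let $z$ attain $\varphi_{\bar k}(b)$, and take $b_j$ from Theorem 3.3. By weighted AM–GM,
$$\Phi\ge\prod_j\Big(\frac{q_j\varepsilon_j}{p_j}\Big)^{p_j}\ge2^{-D_{p\|q}}\prod_j\Big(\frac{z^{k_j}}{(1+z)^{b_j}}\Big)^{p_j}\ge F.$$

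For the construction, put $t_j=\ln(Fp_j/q_j)/\ln\varphi_{\bar k}(b)$. Then $t_j\ge0$ and $\sum_jp_jt_j=1$. Give region $j$ a budget of $t_jb$ bits per member and $\lceil t_j\bar k\rceil$ probes, accepting everything if $t_j=0$. By (1),
$$\varphi_{t_j\bar k}(t_jb)=\varphi_{\bar k}(b)^{t_j}=Fp_j/q_j.$$
Theorem 3.1(a) and $K(k)=O(k)$ give FPR at most $F\sum_jp_j\,O(t_j\bar k+1)=O(\bar k+1)F$. ∎

**Corollary 3.5(b).** Let $\alpha=k/(k+1)$. Hölder's inequality gives
$$\min_{\sum_jp_jb_j\le b}\ \sum_jq_jb_j^{-k}=b^{-k}\Big(\sum_jp_j^\alpha q_j^{1-\alpha}\Big)^{k+1}=b^{-k}\,2^{-D_\alpha},\tag{6}$$
with equality at $b_j\propto(q_j/p_j)^{1/(k+1)}$. As $b\to\infty$, we have $\Phi_0\to0$, so every coordinate of a minimizer of $\mathbf P$ tends to infinity. The claim follows from (6) and
$$\varphi_k(b_j)=(k/b_j)^k(1-k/b_j)^{b_j-k}=(1+o(1))\big(k/(eb_j)\big)^k.\qquad∎$$

## E. Proof of Theorem 4.1

Pad each query to exactly $k$ distinct positions. For a given seed, item $x$ has a nonempty set $\mathcal A_x\subseteq\{0,1\}^k$ of accepted patterns. Call $x$ *rigid* if $|\mathcal A_x|=1$, and *flexible* otherwise. Let $\theta_j$ be the probability, over the seed and a uniform item of $U_j$, that the item is flexible. All $o(1)$ terms in this appendix refer to $n\to\infty$.

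**Flexible items.** The indicator of a pattern $a$ is a multilinear polynomial whose degree-$k$ coefficient is $(-1)^{k-|a|}$. If $|\mathcal A_x|\ge2$, we can choose nonzero reals $c_a$ with $\sum_{a\in\mathcal A_x}(-1)^{k-|a|}c_a=0$. The corresponding combination of indicators has degree at most $k-1$ and is nonzero exactly on $\mathcal A_x$.

The queries of region $j$ are therefore represented by polynomials of expected degree at most $k-\theta_j$. Apply the polynomial version of (2) with $z_j=f_j^{1/k}$, and use $\ln(1+z_j)\le z_j$:
$$b\ge\sum_jp_j\theta_j\frac{\ln(1/f_j)}k\,f_j^{-1/k}-o(1).$$
Hence
$$\sum_jp_j\theta_j\,kf_j^{-1/k}\le\frac{k^2}{\ln(1/f)}\,b+o(1).\tag{7}$$

**Rigid items.** We use the inequality of Harris (1960): under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities. Similar arguments give lower bounds in group testing (Aldridge, 2019).

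Extend the draws from each $U_j$ to an infinite sequence. Let $\mathcal S'$ contain the first $N_j$ draws, where the $N_j$ are independent Poisson variables with means $n_j'=n_j-n_j^{2/3}$. Then $\mathcal S'\subseteq\mathcal S$ with probability $1-o(1)$. Each $x\in U_j$ lies in $\mathcal S'$ independently with probability $1-e^{-\nu_x}$, where $\nu_x=n_j'/|U_j|$.

Fix the seed, and let $P_x$ be the set of positions probed by $x$. Any two items can be members together, so two rigid items demand the same value at every common position. A rigid item $x$ is thus accepted whenever each position in $P_x$ is probed by some rigid member.

Put $\lambda_i=\sum\nu_x$, summed over the rigid items $x$ with $i\in P_x$. By Harris's inequality, the rigid items of $\mathcal S'$ cover $P_x$ with probability at least
$$a_x\triangleq\prod_{i\in P_x}(1-e^{-\lambda_i}).$$
Averaging over the seed gives
$$\mathbb E\sum_{x\in U_j\text{ rigid}}\nu_xa_x\le n_j'\,(f_j+o(1)).\tag{8}$$

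For rigid $x$, AM–GM and $(1-e^{-\lambda})^{-1}\le1+1/\lambda$ give $ka_x^{-1/k}\le k+\sum_{i\in P_x}1/\lambda_i$. Multiply by $\nu_x$ and sum. Each memory position contributes at most 1, so
$$\sum_{x\text{ rigid}}\nu_x\,ka_x^{-1/k}\le kn+m.\tag{9}$$

Convexity gives the tangent bound
$$a^{-1/k}\ge f_j^{-1/k}\Big(1+\frac1k-\frac a{kf_j}\Big).$$
Substitute it in (9), average over the seed, and use (8). Since $(1+1/k)(1-\theta_j)-1/k\ge1-2\theta_j$,
$$b+k\ge\sum_jp_j\,kf_j^{-1/k}(1-2\theta_j)-o(1).$$
Combining this with (7) and letting $n\to\infty$ proves the theorem. ∎

## F. Proofs of Corollary 4.2 and Proposition 4.3

**Corollary 4.2.** Separate BFs have FPR at most $\sum_jq_j(k/b_j)^k$, so (6) gives the upper bound.

For the lower bound, consider filters that do at least as well. Pass to a subsequence of sizes $n$ along which each $\varepsilon_j$ converges to some $f_j$. These limits are positive by Theorem 3.3. Since all $q_j>0$, we have $\max_jf_j\to0$ as $b\to\infty$. Put $b_j=kf_j^{-1/k}$. Theorem 4.1 gives $\sum_jp_jb_j\le(1+o(1))b$. Applying (6) to $\sum_jq_jf_j=k^k\sum_jq_jb_j^{-k}$ finishes the proof. ∎

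**Proposition 4.3.** Take $p=(1-F^{1/k},F^{1/k})$ and $q=(2F,1-2F)$. Give region 1 one hash function and $4n$ bits, so its FPR is at most $1/4$. Give region 2 a total of $k$ hash functions and $2kn$ bits, so its FPR is at most $F/2$. The overall FPR is at most $F$.

In a shared array, region 1 must use at least one hash function, since otherwise it alone contributes $2F$. The limiting density of ones is then $\beta\ge1-e^{-p_1/b}$. Region 2 contributes at least $q_2\beta^k$. For small $F$ we have $p_1,q_2\ge1/2$, so
$$1-e^{-1/(2b)}\le\beta\le(2F)^{1/k}.$$
Thus $b=\Omega(F^{-1/k})$. ∎
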